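# On Turnpikes on Test Data in Training ResNets: Critical Smoothness and Critical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** ResNets trained with weight decay and a soft cross-entropy on every layer exhibit a turnpike on the training set, which suggests that most layers can be cropped. This paper determines when the turnpike also holds on test data. We consider ReLU ResNets of fixed width and depth $N$, trained on $D$ samples with $d$-dimensional features and $\alpha$-smooth Bayes logits. For $N\le\sqrt D$, we prove that the worst-case test deviation from the Bayes logits, summed over the layers, is of the exact order
$$\sum_{k=1}^N k^{-4\alpha/(\alpha+d)}+\frac{N^5}{D^2}.$$
No reachability assumption is needed. As $N,D\to\infty$, this summed deviation stays bounded if and only if $\alpha>d/3$ and $N=O(D^{2/5})$. For neural ODEs the smoothness threshold disappears: the population problem has bounded cost exactly under a Dini condition.

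**Keywords:** Optimal control · Dissipativity · Deep learning · Generalization · Turnpike property

## 1 Introduction

A Residual Neural Network (ResNet) (He et al., 2016) is a discrete-time control system whose inputs are its weights. Its training is therefore an Optimal Control Problem (OCP). If the loss is charged at every layer (Lee et al., 2015), optimal solutions tend to stay near the loss minimizers for all but a bounded number of layers. This is the turnpike phenomenon, which is closely tied to dissipativity (Grüne and Müller, 2016; Geshkovski and Zuazua, 2022).

Esteve-Yagüe et al. (2021) and Faulwasser et al. (2021) prove turnpikes in training for quadratic stage costs, and Esteve-Yagüe and Geshkovski (2023) treat $\ell^1$ penalties. Püttschneider and Faulwasser (2024) show that the cross-entropy with smoothed labels makes the training strictly dissipative. Assuming exponential reachability, they deduce a turnpike, and they propose to train a very deep network and then crop it. They also observe the turnpike on test data and leave its analysis open. Püttschneider et al. (2026) extend the theory to early exits and the standard cross-entropy, and they verify reachability by memorization.

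All these results concern one fixed training set, on which their constants depend. Cropping, however, needs a turnpike on new data, with a constant that grows neither with the depth nor with the sample size. For noisy labels the two turnpikes are different objects, since one encodes the observed labels and the other the class posteriors.

Generalization bounds are known for ResNets and neural ODEs (Marion, 2023; Álvarez-López et al., 2026) and for early exits (Guo et al., 2026). So are optimal approximation rates for the last layer of deep networks (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Shen et al., 2022; Siegel, 2023), also with bounded weights (Ou et al., 2024). These results do not decide the question, because a turnpike requires a single network whose errors and squared weights are both summable along the layers.

In this paper, we determine the test turnpike constant of the OCP of Püttschneider and Faulwasser (2024) up to constant factors (Theorem 15). An informal count explains the exponents. A network of $k$ layers with weights of norm $s$ can store and read about $k^2s$ bits. Accuracy $\varepsilon$ requires $\varepsilon^{-d/\alpha}$ bits, and the stage cost is balanced at $s\approx\varepsilon$. This gives $\varepsilon^2\approx k^{-4\alpha/(\alpha+d)}$. If the bits are spent on label noise instead, they lower the training loss of a layer by $N^2s/D$ at the price $s^2$. This gives the term $N^5/D^2$.

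Our constructions use several known ideas:

- bit extraction (Bartlett et al., 1998; Yarotsky, 2018) and multiscale quantized polynomials (Siegel, 2023);
- stack encodings (Siegelmann and Sontag, 1995) and uncomputation (Bennett, 1973);
- a discrete form of the time rescaling of Esteve-Yagüe et al. (2021).

The statistical estimates follow complexity regularization (Barron, 1991) and the entropy method of Kolmogorov and Tikhomirov (1959).

Section 2 states the problem. Section 3 establishes dissipativity on test data, and Section 4 proves reachability with small weights. Section 5 contains the main result. Section 6 treats neural ODEs and two-layer blocks, and Section 7 concludes.

## 2 Optimal Control and ResNet Training on Random Data

### 2.1 The Training Problem

The training set consists of $D$ independent samples $(\xi^i,y^i)$ from a distribution $P$ on $\Omega\times\{1,\dots,C\}$, where $\Omega=[0,1)^d$ and $C\ge2$. We write $\mathbb E$ for the expectation over the training set and $\mathrm E_P$ for the expectation over a new sample $(\xi,y)$. The ResNet is
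$$x_{k+1}=x_k+\sigma(A_kx_k+b_k),\qquad x_0=(0_C,\xi,0)\in\mathbb R^n,\tag{1}$$
with $\sigma(t)=\max\{t,0\}$ and a fixed width $n\ge C+5d+18$. The inputs $u_k=(A_k,b_k)$ carry the Euclidean norm, and
$$\|u\|^2=\sum_k\|u_k\|^2,\qquad S_k=\sum_{i<k}\|u_i\|.$$

The first $C$ components of the state are the logits. The softmax $p(z)$ is invariant under the projection $\Pi=I-\frac1C\mathbf 1\mathbf 1^\top$, so we work with the centered logits $g_k(\xi)=\Pi[x_k]_{1,\dots,C}$. A *logit map* is any bounded measurable $g:\Omega\to\mathbf 1^\perp$.

Fix $p_d\in(1/C,1)$. The smoothed label $\tilde q(y)$ has the entry $p_d$ at position $y$ and $q_0=(1-p_d)/(C-1)$ elsewhere (Szegedy et al., 2016). The soft cross-entropy and the training loss are
$$\ell(z,y)=\sum_c\tilde q_c(y)\log\frac{\tilde q_c(y)}{p_c(z)}\ge0,\qquad \hat L(g)=\frac1D\sum_{i=1}^D\ell(g(\xi^i),y^i).$$
For fixed $r>0$ and $\gamma\ge0$, the training OCP is
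$$\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\Big(\hat L(g_k)+r\|u_k\|^2\Big)+\gamma\hat L(g_N)\quad\text{s.t. (1)}.\tag{2}$$
The minimum exists by coercivity. The *trained network* $u^\star$, with logits $g_k^\star$, is any measurable choice whose objective is within a fixed $\Delta\ge0$ of the minimum.

### 2.2 Turnpikes on Test Data

Let $\bar q(\xi)=\mathrm E_P[\tilde q(y)\mid\xi]$. Given $\xi$, the expected loss is minimized on the line $f(\xi)+\mathbb R\mathbf 1$, where $f=\Pi\log\bar q$ are the *Bayes logits*. They are uniformly bounded, since $\bar q_c\ge q_0$. We measure the deviation from these lines by
$$\mathcal E(g)=\mathrm E_P\min\{1,\|g(\xi)-f(\xi)\|^2\}.$$

**Definition 1 (Test turnpike constant).** We set $R_{N,D}(P)=\mathbb E\sum_{k=0}^{N-1}\mathcal E(g_k^\star)$.

This quantity governs the usual cardinality bound. Let $\hat V$ be the smallest constant such that $\mathbb E\,\#\{k<N:\mathcal E(g^\star_k)>s\}\le\hat V/s$ for all $s>0$. Markov's inequality and integration over $s\in(0,1)$ give
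$$\hat V\le R_{N,D}\le1+\hat V\log N.$$

**Assumption 2 (The class $\mathcal P_\alpha$).** Fix $\alpha,L>0$ and $\bar\rho\ge1$. The features have a density bounded by $\bar\rho$. On every cube in $\Omega$ of side $s$, each component of $f$ is within $Ls^\alpha$ of a polynomial of degree at most $\lfloor\alpha\rfloor$.

This is the Hölder–Zygmund condition of order $\alpha$. By Taylor's theorem it holds on balls of $C^\alpha$. We abbreviate
$$\tau=\frac{4\alpha}{\alpha+d},\qquad\Phi(N)=\sum_{k=1}^Nk^{-\tau},\qquad\Theta_N=\frac{N^5}{D^2}.$$
Thus $\Phi(N)$ is of order $1$ for $\alpha>d/3$, of order $\log 2N$ for $\alpha=d/3$, and of order $N^{(d-3\alpha)/(d+\alpha)}$ for $\alpha<d/3$.

Positive constants $K,c'$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. Unless stated otherwise, they depend only on $d,C,n,p_d,r,\gamma,\Delta,\alpha,L,\bar\rho$. We write $\mathcal D_j$ for the partition of $\Omega$ into $2^{jd}$ half-open dyadic cubes, and $t_j(\xi)=2^j\xi-\lfloor2^j\xi\rfloor$ for the local coordinate.

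## 3 Dissipativity of the Soft Cross-Entropy on Test Data

### 3.1 The Excess Loss and Its Properties

Let $W_g=\ell(g(\xi),y)-\ell(f(\xi),y)$, and let $\hat W(g)$ be its mean over the training set. Up to a term that does not depend on $u$, the objective of (2) equals
$$\hat J(u)=\sum_{k<N}\hat W(g_k)+\gamma\hat W(g_N)+r\|u\|^2.$$

**Lemma 3 (Excess soft cross-entropy).** Let $g$ be a logit map, $h=g(\xi)-f(\xi)$ and $\zeta=\tilde q(y)-\bar q(\xi)$. Then
$$W_g=B-\langle\zeta,h\rangle,\qquad\min\{1,\|h\|^2\}\lesssim B\le\tfrac12\|h\|^2,\tag{3}$$
where $B=\mathrm E_P[W_g\mid\xi]$. Moreover, for every $\lambda>0$ there is $\kappa(\lambda)\in\mathbb R$, independent of $g$ and $P$, such that
$$\mathrm E_P\,e^{-\lambda W_g}\le e^{\kappa(\lambda)\mathcal E(g)}.\tag{4}$$
For some $\lambda_0>0$ one can take $\kappa(\lambda_0)<0$.

*Proof.* Put $\psi(z)=\log\sum_ce^{z_c}$. Then $\ell(z,y)=\psi(z)-\langle\tilde q(y),z\rangle+\text{const}$ and $\nabla\psi(f)=\bar q$. This gives the identity in (3), with
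$$B=\psi(f+h)-\psi(f)-\langle\nabla\psi(f),h\rangle.$$
The form $h^\top\nabla^2\psi(z)h$ is the variance of the entries of $h$ under $p(z)$. For $h\perp\mathbf 1$ it lies between $\min_cp_c(z)\|h\|^2$ and $\|h\|^2$. Hence $B\le\|h\|^2/2$.

For $z\perp\mathbf 1$ we have
$$\ell(z,y)\ge q_0(\max_cz_c-\min_cz_c)-\log C\ge q_0\|z\|/\sqrt C-\log C.$$
Also $\ell(f(\xi),y)\le\log(1/q_0)$. So there is $h_0\ge1$ such that $\|h\|\ge h_0$ implies $W_g\ge1$ for every label. In this case $B\ge1$ and $e^{-\lambda W_g}\le e^{-\lambda}$.

If $\|h\|\le h_0$, the Hessian bound gives $B\ge\frac12q_0e^{-2h_0}\|h\|^2$, which completes (3). The loss is $\sqrt2$-Lipschitz in $z$, so Taylor's formula gives
$$\mathrm E_P[e^{-\lambda W_g}\mid\xi]\le1-\lambda B+\lambda^2e^{2\lambda h_0}\|h\|^2.$$
In both cases the conditional expectation is at most $1+\kappa(\lambda)\min\{1,\|h\|^2\}$ for a suitable $\kappa(\lambda)$, which is negative for small $\lambda$. Averaging over $\xi$ proves (4). ∎

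By (3), $\mathrm E_PW_{g_k}+r\|u_k\|^2\gtrsim\mathcal E(g_k)+\|u_k\|^2$. Hence the population problem is strictly dissipative with respect to the Bayes lines, with constant storage.

### 3.2 From Training Data to Test Data

**Lemma 4 (Covering).** Let $k,S\ge1$ be integers and $\varepsilon\in(0,1]$. There is a set $\mathcal G(k,S,\varepsilon)$ of logit maps with
$$\log\#\mathcal G(k,S,\varepsilon)\lesssim k\big(S+\log(2k/\varepsilon)\big)$$
such that every $g_k$ with $S_k\le S$ is uniformly within $\varepsilon$ of one of its elements.

*Proof.* Since $\|(x_{i+1},1)\|\le(1+\|u_i\|)\|(x_i,1)\|$, we have $\|(x_i,1)\|\le\sqrt{d+1}\,e^S$. For two such inputs $u,u'$,
$$\|x_{i+1}-x'_{i+1}\|\le(1+\|u_i\|)\|x_i-x_i'\|+\|u_i-u_i'\|\,\|(x_i',1)\|.$$
Therefore $\|x_k-x_k'\|\le\sqrt{d+1}\,e^{2S}\sum_i\|u_i-u_i'\|$. Each of the $k(n^2+n)$ parameters lies in $[-S,S]$. Rounding them toward zero on a grid of mesh $\varepsilon e^{-2S}/(k(n+1)\sqrt{d+1})$ gives the required set. ∎

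**Lemma 5 (Uniform transfer).** For every $\lambda>0$ there is a random variable $Z\ge0$ with $\mathbb EZ\le K_\lambda$ such that, for all inputs $u$ and all integers $H\ge1$ and $0\le k\le H$,
$$-\lambda\hat W(g_k)\le\kappa(\lambda)\mathcal E(g_k)+\frac1H\Big(K_0\sqrt{\Theta_H}\,\|u\|+(1+\sqrt{\Theta_H})Z\Big).\tag{5}$$
The constant $K_\lambda$ may depend on $\lambda$, but $K_0$ does not.

*Proof.* Put $Y(g)=-\lambda\hat W(g)-\kappa(\lambda)\mathcal E(g)$. By (4) and independence, $\mathbb Ee^{DY(g)}\le1$ for each fixed $g$. Define
$$Z'=\log\Big(1+\sum_{k,S\ge1}\frac{e^{-k-S}}{\#\mathcal G(k,S,1/D)}\sum_{g\in\mathcal G(k,S,1/D)}e^{DY(g)}\Big).$$
Jensen's inequality gives $\mathbb EZ'\le\log2$. Both $\hat W$ and $\mathcal E$ are $2$-Lipschitz in the uniform norm. For $k\ge1$, Lemma 4 with $S=\lfloor S_k\rfloor+1$ therefore yields
$$DY(g_k)\le Kk\big(S_k+\log(2kD)\big)+Z'+2\lambda+2|\kappa(\lambda)|,\tag{6}$$
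with $K$ independent of $\lambda$. The map $g_0=0$ is covered as the output of one zero layer.

Now $kS_k/D\le H^{3/2}\|u\|/D=\sqrt{\Theta_H}\|u\|/H$. Furthermore, $\log(2HD)\lesssim(HD)^{1/7}$ gives
$$H^2\log(2HD)/D\lesssim\Theta_H^{3/7}\le1+\sqrt{\Theta_H}.$$
Finally $H/D\le\sqrt{\Theta_H}$. So (5) holds with $Z=Z'+2\lambda+2|\kappa(\lambda)|+K$. ∎

Summing (5) for $H=N$ with the weights $1,\dots,1,\gamma$ gives, for all $u$,
$$\lambda r\|u\|^2-\lambda\hat J(u)\le\kappa(\lambda)\Big(\sum_{k<N}\mathcal E(g_k)+\gamma\mathcal E(g_N)\Big)+(1+\gamma)\Big(K_0\sqrt{\Theta_N}\|u\|+(1+\sqrt{\Theta_N})Z\Big).\tag{7}$$
We use (7) with small $\lambda$ for the upper bound and with large $\lambda$ for the lower bound.

## 4 Reachability with Small Weights

Layers with small weights are invertible, so they cannot erase intermediate results. We therefore program the ResNet reversibly.

### 4.1 Programs

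We group $2(2d+9)$ of the padding components into pairs. A *register* is the difference $\mathtt v=v^+-v^-$ of one pair. A *program* is a finite list of instructions of three kinds.

- **(I1)** $\mathtt v\mathrel{+}=\theta\,\sigma(\mathfrak a)$, where $\theta\in\mathbb R$ and $\mathfrak a$ is an affine function of $\xi$ and of the registers other than $\mathtt v$. Its *size* is $|\theta|$ times the norm of the coefficient vector of $\mathfrak a$, including the constant term.
- **(I2)** $\mathtt v\leftarrow2^{\pm1}\mathtt v$. Its size is $1$.
- **(I3)** Add a distinguished register $\mathtt z$ to one logit, modulo $\mathbb R\mathbf 1$. Its size is $1$.

The size of a program is the sum of the sizes of its instructions. Affine functions and their absolute values can be added with two instructions (I1). Instructions (I1) and (I2) have inverses of the same kind and size. Hence a program without (I3) can be undone exactly, for every $\xi$.

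**Lemma 6 (Slow execution).** A program with at most $m$ instructions and size at most $S$ is executed exactly by $2m$ layers (1) with $\|u_k\|\lesssim S/m$. During (I3) the centered logits move along a segment. At all other times they are constant.

*Proof.* We spread an instruction of size $s>0$ over $m'=\lceil ms/S\rceil$ equal layers. All rows not mentioned are zero.

- For (I1), put $|\theta|\mathfrak a/m'$ into the row of $v^+$ or $v^-$, according to the sign of $\theta$. The value of $\mathfrak a$ does not change meanwhile.
- For (I2), let $\mu=2^{\pm1/m'}-1$, so that $|\mu|\le1/m'$. Add $\sigma(\mu\mathtt v)$ to $v^+$ and $\sigma(-\mu\mathtt v)$ to $v^-$.
- For (I3), add $\sigma(\mathtt z/m')$ to the chosen logit and $\sigma(-\mathtt z/m')$ to all other logits.

Each layer has norm $\lesssim s/m'\le S/m$. At most $2m$ layers are used, and we fill up with zero layers. ∎

**Lemma 7 (Piecewise linear updates).** Let $\varphi(t)=c_0+\sum_{i=1}^mc_i\sigma(t-t_i)$ and $\Gamma=2+|c_0|+\sum_i|c_i|(1+|t_i|)$. Let $t$ be a feature component or a register other than $\mathtt v$. Then $\mathtt v\mathrel{+}=\varphi(t)$ is realized by a program with $m+O(\log\Gamma)$ instructions and size $O(\log\Gamma)$.

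*Proof.* Let $l=\lceil\log_2\Gamma\rceil$. Halve $\mathtt v$ a total of $l$ times. Add $2^{-l}\varphi(t)$ term by term, which has total size at most $1$. Then double $\mathtt v$ a total of $l$ times. ∎

**Lemma 8 (Table lookup).** Fix a polynomial $\pi$ on $\mathbb R^d$, on which the constants may depend. Let $j=a+b$ with integers $0\le b\le a$. Let $\mathcal A$ be a union of cubes of $\mathcal D_j$, and let $\delta,\varepsilon\in(0,\frac12]$. There is a function $G:\Omega\to\mathbb R$ with the following properties.

1. We have $|G|\lesssim1$ on $\Omega$. Outside an exceptional set, $|G-1_{\mathcal A}\,\pi\circ t_j|\le\varepsilon$. This set has volume at most $2d\delta$ and depends only on $a,b,\delta$.
2. For every $\theta\in\mathbb R$ there is a program without (I3) that adds $\theta G(\xi)$ to $\mathtt z$, provided that all other registers are zero at its start. It returns these registers to zero.
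3. The program has $\lesssim2^{ad}+1/\varepsilon+\log(1/\delta)$ instructions and size $\lesssim2^{bd}+j+\log\frac1{\delta\varepsilon}+|\theta|$.

For $\pi\equiv1$ we have $0\le G\le1$ and $G=1_{\mathcal A}$ outside the exceptional set, and $\varepsilon$ can be omitted from item 3.

*Proof.* The registers are $\mathtt s_l,\mathtt t_l$ for $l=1,\dots,d$, together with $\mathtt i,\mathtt p,\mathtt w,\mathtt w',\mathtt o,\mathtt m,\mathtt b,\mathtt v,\mathtt z$. Call $\xi$ exceptional if some component of $t_a(\xi)$ or $t_j(\xi)$ exceeds $1-\delta$. Register values below refer to non-exceptional $\xi$ unless stated otherwise.

*Step 1: addresses.* Let $\chi_a$ equal $i$ on $[i,i+1-\delta]$ for $i=0,\dots,2^a-1$. Interpolate linearly in between and extend by constants. For each $l$ perform
$$\mathtt s_l\mathrel{+}=2^a\sigma(\xi_l)-\chi_a(2^a\xi_l),\qquad\mathtt i\mathrel{+}=2^{a(l-1)}\chi_a(2^a\xi_l),$$
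$$\mathtt t_l\mathrel{+}=2^b\sigma(\mathtt s_l)-\chi_b(2^b\mathtt s_l),\qquad\mathtt p\mathrel{+}=2^{b(l-1)}\chi_b(2^b\mathtt s_l).$$
Now $\mathtt t=t_j(\xi)$, and the integers $0\le\mathtt i<2^{ad}$ and $0\le\mathtt p<2^{bd}$ identify the cube of $\mathcal D_j$ that contains $\xi$. In Lemma 7 these updates have $O(2^a)$ knots and $\log\Gamma\lesssim j+\log(1/\delta)$.

*Step 2: loading a word.* Let $\beta(i,p)\in\{0,1\}$ indicate whether the cube $(i,p)$ belongs to $\mathcal A$. Perform $\mathtt w\mathrel{+}=\varphi(\mathtt i)$, where $\varphi$ interpolates the values $\varphi(i)=\sum_p\beta(i,p)4^{-p}$. This update has $2^{ad}$ knots and $\log\Gamma\lesssim j+1$.

*Step 3: selecting a bit.* The function $\operatorname{top}(t)=\sigma(2t-1)-\sigma(2t-2)$ takes values in $[0,1]$. It maps every finite sum $\sum_{p\ge0}\beta_p4^{-p}$ with $\beta_p\in\{0,1\}$ to $\beta_0$. Repeat the following round $2^{bd}$ times:
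$$\begin{aligned}
&\mathtt o\mathrel{+}=\operatorname{top}(\mathtt w);\quad\mathtt w\leftarrow4(\mathtt w-\mathtt o);\\
&\mathtt m\mathrel{+}=|\mathtt p|;\quad\mathtt b\mathrel{+}=\sigma(\mathtt o-\mathtt m);\quad\mathtt m\mathrel{-}=|\mathtt p|;\quad\mathtt p\mathrel{-}=1;\\
&\mathtt w'\leftarrow\mathtt w'/4+\mathtt o;\quad\mathtt o\mathrel{-}=\operatorname{top}(\mathtt w').
\end{aligned}$$
The first line moves the leading bit of $\mathtt w$ into $\mathtt o$. The second adds it to $\mathtt b$ exactly when the counter is zero. The third pushes it onto $\mathtt w'$ and clears $\mathtt o$. At the end $\mathtt b=1_{\mathcal A}(\xi)$. Each round has $O(1)$ instructions and size $O(1)$.

*Step 4: the polynomial.* Powers of linear forms span all polynomials. Thus $\pi(t)$ is a finite sum of terms $\pi_l(\langle\omega_l,t\rangle)$ with univariate polynomials $\pi_l$. Replace each $\pi_l$ by a piecewise linear interpolant with $O(1/\varepsilon)$ knots on the relevant interval, extended by constants. For each $l$, add $\langle\omega_l,\mathtt t\rangle$ to $\mathtt m$, add the interpolant evaluated at $\mathtt m$ to $\mathtt v$, and restore $\mathtt m$. Here $\log\Gamma\lesssim\log(1/\varepsilon)$. We obtain $|\mathtt v-\pi(t_j(\xi))|\le\varepsilon$. For every $\xi$, exceptional or not, we have $\mathtt m=0$ and $|\mathtt v|\le K_\pi$ with a constant $K_\pi$. If $\pi\equiv1$, simply add $1$ to $\mathtt v$ and take $K_\pi=1$.

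*Step 5: output.* Add $\operatorname{top}(\mathtt b)$ to $\mathtt m$. Then add $\theta G$ to $\mathtt z$, where
$$G=\sigma(\mathtt v-K_\pi+K_\pi\mathtt m)-\sigma(-\mathtt v-K_\pi+K_\pi\mathtt m).$$
We have $G=\mathtt v$ if $\mathtt m=1$ and $G=0$ if $\mathtt m=0$. For every $\xi$, $G$ lies between $0$ and $\mathtt v$. Finally, restore $\mathtt m$ and undo Steps 1–4, which do not involve $\mathtt z$. Adding the counts gives item 3. ∎

### 4.2 Polynomial Reachability

Suppose that the components of $F,F':\Omega\to\mathbb R^C$ are sums of lookups $\theta G$. The *switch* from $F'$ to $F$ is the following program. For each class $c$, it loads $F_c-F'_c$ into $\mathtt z$, applies (I3) to logit $c$, and unloads $\mathtt z$.

A switch turns the logits $\Pi F'$ into $\Pi F$ and leaves all registers at zero. At intermediate layers the logits are $\Pi\tilde F$, where each $\tilde F_c$ lies between $F_c'$ and $F_c$. Hence, pointwise on $\Omega$,
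$$\|g_k-f\|^2\le\|F-f\|^2+\|F'-f\|^2.\tag{8}$$

**Proposition 9 (Polynomial reachability).** Let $P\in\mathcal P_\alpha$.

(a) If $\alpha<d$, there is an infinite input sequence with $\mathrm E_P\|g_k-f\|^2+\|u_k\|^2\lesssim(k+1)^{-\tau}$ for all $k$.

(b) For all $\alpha>0$ and $N\ge1$ there is a deterministic input $u^\circ$ with
$$\sum_{k=0}^N\mathrm E_P\|g^\circ_k-f\|^2+\|u^\circ\|^2\lesssim\Phi(N).$$
From layer $\lfloor N/4\rfloor$ on, this input and all registers are zero.

*Proof.* (a) We first expand a component $f_c$ over a finite dictionary. Let $\mathcal T$ be a finite $1$-net, in the uniform norm on $[0,1]^d$, of the polynomials of degree at most $\lfloor\alpha\rfloor$ that are bounded by a sufficiently large constant.

Starting from $f^{-1}=0$, we construct functions $f^j$ with $|f_c-f^j|\le(L+1)2^{-j\alpha}$ that are polynomials of this degree on each cube of $\mathcal D_j$. On $Q\in\mathcal D_j$, let $\mathfrak p_Q$ be the polynomial from Assumption 2. Then $2^{j\alpha}(\mathfrak p_Q-f^{j-1})$ is a polynomial in $t_j$. It is bounded by $L+\sup|f_c|$ if $j=0$, and by $L+2^\alpha(L+1)$ otherwise. Choose $\pi_Q\in\mathcal T$ within distance $1$ of it, and put $f^j=f^{j-1}+2^{-j\alpha}\pi_Q\circ t_j$ on $Q$. This closes the induction and gives
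$$f^J=\sum_{j=0}^J\sum_{\pi\in\mathcal T}2^{-j\alpha}\,1_{\mathcal A_{j,\pi}}\,\pi\circ t_j,$$
where $\mathcal A_{j,\pi}$ is the union of the cubes with $\pi_Q=\pi$.

Replace each summand by a lookup with
$$a=\Big\lceil\frac{j(d+\alpha)}{2d}\Big\rceil,\qquad b=j-a,\qquad\varepsilon=2^{-J\alpha-1},\qquad\delta=2^{-2dJ-1}.$$
Doing so for every class defines a map $F_J$, which is bounded uniformly in $J$. Its error is $\lesssim2^{-J\alpha}$ outside a set of probability $\lesssim(J+1)\delta$. Hence $\mathrm E_P\|F_J-f\|^2\lesssim2^{-2J\alpha}$.

Put $F_{-1}=0$, and let stage $J$ be the switch from $F_{J-1}$ to $F_J$. By Lemma 8 and $\alpha<d$, its number of instructions is
$$\lesssim2^{J(d+\alpha)/2}+(J+1)(2^{J\alpha}+J)\lesssim2^{J(d+\alpha)/2},$$
and its size is
$$\lesssim2^{J(d-\alpha)/2}+(J+1)^2\lesssim2^{J(d-\alpha)/2}.$$
Execute the stages in order, using Lemma 6 with $m\asymp2^{J(d+\alpha)/2}$. A layer $k$ of stage $J$ then satisfies $\|u_k\|\lesssim2^{-J\alpha}$ and, by (8), $\mathrm E_P\|g_k-f\|^2\lesssim2^{-2J\alpha}$. Since $k+1\lesssim2^{J(d+\alpha)/2}$, claim (a) follows.

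(b) Let $\alpha<d$. Stop after the last stage $J\ge-1$ that is complete within $\lfloor N/4\rfloor$ layers, and continue with zero inputs. Then $N\lesssim2^{J(d+\alpha)/2}$. So each remaining layer has squared error $\lesssim N^{-\tau}\le\Phi(N)/N$.

If $\alpha\ge d$, keep the polynomial degree but run the construction with the exponent $d/2$ in place of $\alpha$. This gives the summable rate $(k+1)^{-4/3}$. ∎

## 5 Turnpikes on Test Data in ResNet Training

### 5.1 Existence of the Turnpike

**Proposition 10 (Upper bound).** For all $P\in\mathcal P_\alpha$ and $N,D\ge1$,
$$R_{N,D}(P)+\mathbb E\|u^\star\|^2\lesssim\Phi(N)+\Theta_N.$$

*Proof.* By (3) and Proposition 9(b), $\mathbb E\hat J(u^\star)\le\mathbb E\hat J(u^\circ)+\Delta\lesssim\Phi(N)$. Apply (7) with $\lambda=\lambda_0$. Young's inequality gives
$$|\kappa(\lambda_0)|\sum_{k<N}\mathcal E(g_k^\star)+\frac{\lambda_0r}2\|u^\star\|^2\le\lambda_0\hat J(u^\star)+K\Theta_N+K(1+\sqrt{\Theta_N})Z.$$
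Taking expectations proves the claim. ∎

### 5.2 The Critical Smoothness

The next bound holds for every input sequence, however it was obtained.

**Proposition 11 (A hard distribution).** There is $P^*\in\mathcal P_\alpha$, with all class posteriors at least $1/(2C)$, such that for every $N$ and every input $u$,
$$\Phi(N)\lesssim\Big(\sum_{k<N}\mathcal E(g_k)\Big)^{\frac d{d+\alpha}}\big(1+\|u\|^2\big)^{\frac\alpha{d+\alpha}}.\tag{9}$$

*Proof.* Let $\xi$ be uniform. Fix a unit vector $v\perp\mathbf 1$ and a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)^d$. With independent uniform signs $\omega_Q$ and a small $\varepsilon_0\in(0,1)$, put
$$f=\varepsilon_0\,v\sum_{j\ge0}2^{-j\alpha}\sum_{Q\in\mathcal D_j}\omega_Q1_Q\,\phi\circ t_j.$$
On a cube of side $s$, replace the levels with $2^js\le1$ by their Taylor polynomials and discard the other levels. The error is at most
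$$K\varepsilon_0\sum_j2^{-j\alpha}\min\{1,(2^js)^{\lfloor\alpha\rfloor+1}\}\lesssim\varepsilon_0s^\alpha.$$
Define $P(y=c\mid\xi)=(p_c(f(\xi))-q_0)/(p_d-q_0)$. These numbers sum to one, and they equal $1/C$ at $f=0$. For small $\varepsilon_0$, every choice of signs therefore gives an element of $\mathcal P_\alpha$ with Bayes logits $f$ and posteriors at least $1/(2C)$.

Fix a logit map $g$ and a level $j\ge1$. Put $M=2^{jd}$ and $\mu_j=\frac12\varepsilon_0^22^{-2j\alpha}\|\phi\|_{L^2}^2$. Condition on the signs of all other levels. On $Q\in\mathcal D_j$, the two possible values of $f$ are at distance $2\varepsilon_02^{-j\alpha}\phi\circ t_j$. Hence, for at least one value of $\omega_Q$, the cube $Q$ contributes at least $\mu_j/M$ to $\mathcal E(g)$. Hoeffding's inequality gives
$$\Pr\big(\mathcal E(g)<\mu_j/4\big)\le e^{-M/8}.$$

For $\eta\in(0,1)$, consider the pairs $(k,S)$ of positive integers with $k(S+\log2k)\le\eta M$. There are at most $M^2$ of them. Since $k\log M\le\sqrt M\log M+2k\log k$, Lemma 4 gives
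$$\log\#\mathcal G(k,S,\mu_j/16)\lesssim\eta M+\sqrt M\log M.$$
For a small fixed $\eta$ and all large $j$, the left side is at most $M/16$. The probability that some element of these sets has $\mathcal E(g)<\mu_j/4$ is then at most $M^2e^{-M/16}$. Summed over $j\ge j_1$, this is less than one for a large constant $j_1$. Fix signs for which none of these events occurs. They define $P^*$.

Given $u$ and $k\ge1$, put $\Lambda_k=S_k+1+\log2k$. Take the smallest $j\ge j_1$ with $k\Lambda_k\le\eta2^{jd}$. Since $\mathcal E$ is $2$-Lipschitz,
$$\mathcal E(g_k)\ge\mu_j/8\gtrsim(k\Lambda_k)^{-2\alpha/d}.\tag{10}$$
Applied to one zero layer, this also gives $\mathcal E(g_0)\gtrsim1$. We rewrite (10) as
$$k^{-\tau}\lesssim\mathcal E(g_k)^{\frac d{d+\alpha}}(\Lambda_k/k)^{\frac{2\alpha}{d+\alpha}}.$$
Hardy's inequality states that $\sum_k(S_k/k)^2\le4\|u\|^2$ (Hardy et al., 1952, Theorem 326). Hence $\sum_k(\Lambda_k/k)^2\lesssim1+\|u\|^2$. Hölder's inequality now bounds $\sum_{k=1}^{N-1}k^{-\tau}$ by the right side of (9), up to a constant. The remaining term $N^{-\tau}\le1$ is covered by $\mathcal E(g_0)\gtrsim1$. ∎

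By (10), exponential reachability of the Bayes lines fails for $P^*$, whatever the value of $\alpha$.

### 5.3 The Critical Depth

Let $\nu=\mathrm E_P\|\tilde q(y)-\bar q(\xi)\|^2$. We call $P$ *noisy* if $\nu>0$, that is, if the label is not almost surely a function of the features. In Lemma 12 and Proposition 14 the constants may also depend on $\nu$.

**Lemma 12 (Gain from fitting noise).** Let $P\in\mathcal P_\alpha$ be noisy and let $K_1\ge1$. With constants that may depend on $K_1$,
$$\mathbb E\hat J(u^\star)\le K\Phi(N)-c'\Theta_N\qquad\text{for all }N\le K_1\sqrt D.$$

*Proof.* We use a small $\eta>0$ that is fixed at the end. If $\Theta_N\le\eta^{-4}$, the claim follows from $\mathbb E\hat J(u^\star)\lesssim\Phi(N)$ by enlarging $K$. So assume $\Theta_N>\eta^{-4}$. The constants below do not depend on $\eta$.

Since $N^3/D=\sqrt{N\Theta_N}$, we have $1\le\eta^2N^3/D\le\eta N$ for small $\eta$. Let $a$ and $b$ be the largest integers with
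$$2^{ad}\le\eta N,\qquad2^{bd}\le\eta^2N^3/D.$$
Then $0\le b\le a$. With $j=a+b$ and $M=2^{jd}$, we have $M\asymp\eta^3N^4/D$, and $M\le D$ for small $\eta$.

Choose a class $c$ with $\mathrm E_P\zeta_c^2\ge\nu/C$. For $Q\in\mathcal D_j$ put $X_Q=\sum_{i:\xi^i\in Q}\zeta_c^i$ and $v_Q=\mathbb EX_Q^2$. Each $X_Q$ is a sum of $D$ independent centered variables bounded by one. Thus
$$\mathbb EX_Q^4\le v_Q+3v_Q^2,\qquad v_Q\le\bar\rho D/M,\qquad\sum_Qv_Q\ge D\nu/C.$$
Hölder's inequality gives $\mathbb E|X_Q|\ge v_Q/\sqrt{1+3v_Q}\ge v_Q\sqrt{M/(4\bar\rho D)}$. Therefore
$$\mathbb E\,\frac1D\sum_Q\sigma(X_Q)=\frac1{2D}\sum_Q\mathbb E|X_Q|\gtrsim\sqrt{M/D}.\tag{11}$$

We now build a competitor that depends on the training set. Let $\mathcal A$ be the union of the cubes with $X_Q>0$. Let $G$ be its lookup with $\pi\equiv1$ and $\delta=1/(2N)$. Run $u^\circ$ for $\lfloor N/4\rfloor$ layers. Then load $\theta G$ into $\mathtt z$, where $\theta\in(0,1]$, and add it to logit $c$.

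This program has $\lesssim\eta N+\log2N$ instructions. As $N\ge1/\eta$, that is at most $m=\lfloor N/8\rfloor$ for small $\eta$. Its size is $\lesssim\eta^2N^3/D+\log2N$. By Lemma 6 it ends by layer $N/2$ and adds at most $K(\eta^4\Theta_N+1)$ to $\|u\|^2$. We continue with zero inputs.

Let $\mathsf e_c$ be the $c$-th unit vector. The logits are $g_k=g_k^\circ+s_k\theta G\,\Pi\mathsf e_c$, where $s_k\in[0,1]$ and $s_k=1$ for $k\ge N/2$. By (3),
$$W_{g_k}\le\|g_k^\circ-f\|^2+\theta^2-\langle\zeta,g_k^\circ-f\rangle-s_k\theta G\zeta_c.$$
The third term has expectation zero, because $g^\circ_k$ is deterministic. The training mean of $G\zeta_c$ is at least $D^{-1}\sum_Q\sigma(X_Q)$ minus the fraction of exceptional samples. That fraction has expectation $\lesssim1/N$. With (11) we obtain
$$\mathbb E\hat J(u)\le K\Phi(N)+K\eta^4\Theta_N+KN\theta^2-c'N\theta\sqrt{M/D}.$$
Take $\theta$ to be a small multiple of $\sqrt{M/D}$. The last two terms then sum to at most $-c'NM/D$, and $NM/D\asymp\eta^3\Theta_N$. For small $\eta$ this gain dominates $K\eta^4\Theta_N$. Since $\hat J(u^\star)\le\hat J(u)+\Delta$, the claim follows. ∎

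For deeper networks we need a version of memorization with about $\sqrt D$ layers (Vardi et al., 2022) that accounts for the stage cost.

**Lemma 13 (Cost of memorization).** There is a constant $K_2$ such that, for all $N$, the objective (2) at $u^\star$ has expectation at most $K_2\sqrt D$.

*Proof.* Let $j_0\ge0$ be minimal with $2^{j_0d}\ge D$. For $i\ge0$ put
$$j=j_0+i,\qquad a=\lceil j_0/2+3i/4\rceil,\qquad b=j-a,\qquad\delta=2^{-jd-1}.$$
For each class $c$, consider the cubes of $\mathcal D_j$ that contain exactly one training sample, and whose sample has label $c$. Let component $c$ of $F_i$ be $\log(p_d/q_0)$ times the lookup of their union, with $\pi\equiv1$.

If a sample is alone in its cube and not exceptional, then $F_i(\xi)=\log(p_d/q_0)\mathsf e_y$, which has loss zero. A given sample fails this condition with probability $\lesssim2^{-id}$. During the switch from $F_{i-1}$ to $F_i$, where $F_{-1}=0$, all losses are bounded. Samples that meet the condition at both levels keep loss zero. So the expected training loss is $\lesssim2^{-id}$ throughout the switch.

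The switch has $\lesssim\sqrt D\,2^{3id/4}$ instructions and size $\lesssim\sqrt D\,2^{id/4}$, uniformly in the training set. Apply Lemma 6 with a deterministic $m\asymp\sqrt D\,2^{3id/4}$. Both the expected summed loss and the weight decay of this stage are then $\lesssim\sqrt D\,2^{-id/4}$. Sum over $i$ and truncate at layer $N$. The terminal loss and $\Delta$ add only a constant. ∎

Fitting noise could in principle be harmless on test data. The next result excludes this.

**Proposition 14 (Overfitting destroys the turnpike).** For every noisy $P\in\mathcal P_\alpha$,
$$R_{N,D}(P)\ge\begin{cases}c'\Theta_N-K\Phi(N)&\text{if }N\le\sqrt D,\\ c'\sqrt D-K&\text{if }N\ge\sqrt D.\end{cases}$$

*Proof.* Put $K_1=\max\{1,2(K_2+1)/\nu\}$.

First let $N\le K_1\sqrt D$. In (7) we use
$$(1+\gamma)K_0\sqrt{\Theta_N}\|u\|-\lambda r\|u\|^2\le K\Theta_N/\lambda.$$
Taking expectations at $u^\star$ and applying Lemma 12 gives
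$$\lambda c'\Theta_N-\lambda K\Phi(N)\le|\kappa(\lambda)|(R_{N,D}+\gamma)+K\Theta_N/\lambda+(1+\gamma)K_\lambda(1+\sqrt{\Theta_N}).$$
Here $c'$ and $K$ do not depend on $\lambda$. Fix $\lambda$ so large that $K/\lambda\le\lambda c'/2$, and absorb $\sqrt{\Theta_N}$ by Young's inequality. This proves the first bound for all $N\le K_1\sqrt D$. It implies the second bound for $\sqrt D\le N\le K_1\sqrt D$, because there $\Theta_N\ge N$, while $\Phi(N)=o(N)$.

Now let $N>K_1\sqrt D$ and $H=\lceil K_1\sqrt D\rceil\le N$. Pinsker's inequality gives $\mathrm E_P\ell(f(\xi),y)\ge\nu/2$. All terms of (2) are nonnegative, so Lemma 13 yields
$$-\mathbb E\sum_{k<H}\hat W(g^\star_k)\ge H\nu/2-K_2\sqrt D\ge\sqrt D,\qquad\mathbb E\|u^\star\|\lesssim D^{1/4}.$$
Also $\sqrt{\Theta_H}\lesssim D^{1/4}$. Summing (5) over $k<H$ gives
$$\lambda\sqrt D\le|\kappa(\lambda)|R_{N,D}+K\sqrt D+KK_\lambda D^{1/4},$$
with $K$ independent of $\lambda$. Choose $\lambda=K+1$ and absorb the last term. ∎

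### 5.4 The Sharp Turnpike Law

**Theorem 15 (Turnpikes on test data).** Consider the training OCP (2), and let $\alpha>0$.

(i) For all $1\le N\le\sqrt D$,
$$\sup_{P\in\mathcal P_\alpha}R_{N,D}(P)\ \asymp\ \sum_{k=1}^Nk^{-\frac{4\alpha}{\alpha+d}}+\frac{N^5}{D^2}.$$
A single distribution attains this order for all such $N$ and $D$.

(ii) Along any sequence with $N,D\to\infty$, this supremum stays bounded if and only if
$$\alpha>d/3\qquad\text{and}\qquad N=O(D^{2/5}).$$

(iii) Let $\alpha>d/3$, and let $P\in\mathcal P_\alpha$ be any noisy distribution. Along any such sequence, $R_{N,D}(P)$ stays bounded if and only if $N=O(D^{2/5})$.

*Proof.* The upper bound in (i) and both sufficiency claims follow from Proposition 10.

For the lower bound take $P^*$, which is noisy. If $\Theta_N$ exceeds a large multiple of $\Phi(N)$, Proposition 14 gives $R_{N,D}\gtrsim\Theta_N\gtrsim\Phi(N)+\Theta_N$. Otherwise Proposition 10 gives $\mathbb E\|u^\star\|^2\lesssim\Phi(N)$. Taking expectations in (9) and using Hölder's inequality yields
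$$\Phi(N)\lesssim R_{N,D}^{\frac d{d+\alpha}}\,\Phi(N)^{\frac\alpha{d+\alpha}}.$$
Hence $R_{N,D}\gtrsim\Phi(N)\gtrsim\Phi(N)+\Theta_N$. This proves (i).

Suppose that $R_{N,D}(P)$ stays bounded for a noisy $P$. The second bound of Proposition 14 forces $N<\sqrt D$ eventually. Necessity in (ii) then follows from (i) with $P=P^*$. Necessity in (iii) follows from the first bound of Proposition 14. ∎

**Remark 16 (Cropping).** Crop the trained network at a layer drawn uniformly from the first $H\le N$ layers. Its expected deviation is at most $R_{N,D}/H$.

- If $\alpha>d/3$ and $N\le D^{2/5}$, this is $O(1/H)$, with a constant independent of $N$ and $D$.
- If $\alpha<d/3$ and $H=N\asymp D^{(\alpha+d)/(4\alpha+2d)}$, this is $O(D^{-2\alpha/(2\alpha+d)})$. That is the classical nonparametric rate of Stone (1982), with no logarithmic factor.

An overly large initial depth has a cost. By Lemma 13, the summed training loss stays bounded in $N$ for each fixed $D$. Yet for noisy data and $N=\lfloor\sqrt D\rfloor$, Proposition 14 shows that the average test deviation of the layers does not tend to zero as $D\to\infty$.

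## 6 Neural ODEs and Other NN Architectures

### 6.1 Continuous-Time Results

Consider $\dot x=\sigma(A(t)x+b(t))$ with the initial state of (1), inputs $u\in\mathcal L^\infty$ and centered logits $g_t$. The population value is
$$V_T=\inf_u\int_0^T\big(\mathrm E_PW_{g_t}+r\|u(t)\|^2\big)\,\mathrm dt+\gamma\,\mathrm E_PW_{g_T}.$$
By (3), a bound on $V_T$ that is uniform in $T$ gives a measure turnpike for all inputs within $\Delta$ of the infimum.

**Theorem 17 (Dini criterion).** Assume only that the features have a bounded density. Let $\epsilon_j$ be the $L^2(P)$-distance from $f$ to the maps that are constant on each cube of $\mathcal D_j$. Then
$$\sup_TV_T<\infty\iff\sum_{j\ge0}\epsilon_j<\infty.$$

*Proof.* Suppose that the series converges. As in Lemma 6, an instruction of size $s$ is executed exactly in any time $t>0$ by a constant input of norm $\lesssim s/t$. The number of instructions no longer matters.

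For $i\ge0$ take $a=j=2^i$, $b=0$ and $\delta=4^{-j}$. Run Step 1 of Lemma 8. Use Lemma 7 to add $\pm\varphi(\mathtt i)$ to $\mathtt z$, where $\varphi$ is a bounded interpolant of the conditional means of $f_c$ on the cubes, with the value zero on null cubes. Then undo Step 1. These programs have size $\lesssim2^i$. They load or unload the components of uniformly bounded maps $F_i$ with
$$\|F_i-f\|_{L^2(P)}\lesssim\bar\epsilon_i:=\epsilon_{2^i}+2^{-2^i}.$$
Put $F_{-1}=0$ and $\bar\epsilon_{-1}=1$. Execute the switch from $F_{i-1}$ to $F_i$, giving an instruction of size $s$ the time $s/\bar\epsilon_{i-1}$. By (3) and (8), this stage costs $\lesssim2^i\bar\epsilon_{i-1}$. The sequence $\epsilon_j$ is nonincreasing, so these costs are summable by Cauchy condensation. The stages fill $[0,\infty)$ and the terminal term is bounded. Hence $\sup_TV_T<\infty$.

Conversely, put $s(t)=\int_0^t\|u\|$. By Gronwall's inequality, $g_t$ is $e^{s(t)}$-Lipschitz. Project $g_t$ onto a fixed ball that contains the range of $f$, and freeze the result at one point of each cube. This shows that, for all $j$ and $t$,
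$$\epsilon_j\le K\sqrt{\mathcal E(g_t)}+\sqrt d\,e^{s(t)}2^{-j}.\tag{12}$$
By (3), the running cost is $\gtrsim\sqrt{\mathcal E(g_t)}\,\dot s(t)$. Insert (12) with $j=\lceil2s(t)\rceil$. Since $\int_0^\infty(e/4)^s\,\mathrm ds<\infty$, the cost of $u$ is at least
$$c'\int_0^{s(T)}\epsilon_{\lceil2s\rceil}\,\mathrm ds-K.$$
Now take inputs of uniformly bounded cost along a sequence $T\to\infty$. If $s(T)$ is unbounded, the series converges. If $s(T)\le s_0$, we use $\inf_{t\le T}\mathcal E(g_t)=O(1/T)$ in (12). This gives $\epsilon_j\le\sqrt d\,e^{s_0}2^{-j}$, and the series converges again. ∎

The criterion holds for every Hölder continuous $f$, however small its exponent. In contrast, by (3) and Propositions 9 and 11, the population value of the ResNet for $P^*$ is of order $\Phi(N)$. So for $\alpha\le d/3$ the Euler discretization preserves equilibria and dissipativity, but it does not preserve bounded cost.

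### 6.2 Extension to Two-Layer Blocks

The MNIST experiment of Püttschneider and Faulwasser (2024) uses the blocks
$$x_{k+1}=x_k+A_{k,2}\,\sigma(A_{k,1}x_k+b_{k,1})+b_{k,2}.\tag{13}$$
We fix a hidden dimension of at least two, on which the constants may depend. The input $u_k$ collects all parameters of the block.

**Proposition 18 (Two-layer blocks).** Consider (2) with the dynamics (13), and let $0<\alpha<d/2$. There is $c'>0$ such that
$$\sup_{P\in\mathcal P_\alpha}R_{N,D}(P)\asymp\Psi(N):=N^{\frac{d-2\alpha}{d+2\alpha}}\qquad\text{for all }1\le N\le c'\sqrt D.$$

*Proof.* An instruction of size $s$ is one block with at most two neurons. By homogeneity its inner and outer weights can both be given norm $\lesssim\sqrt s$, so that $\|u_k\|^2\lesssim s$. In the proof of Proposition 9 choose $a=\lceil j(d+2\alpha)/(2d)\rceil$. After padding, stage $J$ has $\asymp2^{J(d+2\alpha)/2}$ blocks. Its size and its summed squared error are both $\lesssim2^{J(d-2\alpha)/2}$. Truncating at layer $N$ gives $\mathbb E\hat J(u^\star)\lesssim\Psi(N)$.

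Suppose that $\|u\|^2\le S$. Block $k$ is $(1+\|u_k\|^2)$-Lipschitz in the state, and $\|(x_k,1)\|\lesssim e^S(1+\sqrt{kS})$. Its Lipschitz constant in the parameters is $\lesssim(1+\sqrt S)\|(x_k,1)\|$. Hence the proof of Lemma 4 goes through with $\|u\|^2$ in place of $S_k$. So do the proofs of (6) and (10), which rely on the architecture only through Lemma 4.

Summing (6) with $\lambda=\lambda_0$ gives
$$|\kappa(\lambda_0)|\sum_{k<N}\mathcal E(g_k^\star)+\lambda_0r\|u^\star\|^2\le\lambda_0\hat J(u^\star)+\frac{KN^2}D\big(\|u^\star\|^2+\log(2ND)+Z'\big).$$
For $N\le c'\sqrt D$ with small $c'$, the term $\|u^\star\|^2$ on the right is absorbed, and $N^2\log(2ND)/D\lesssim\log2N$. Thus $R_{N,D}+\mathbb E\|u^\star\|^2\lesssim\Psi(N)$.

For the hard distribution, (10) and Jensen's inequality then give
$$R_{N,D}\gtrsim N\big(N\Psi(N)\big)^{-2\alpha/d}=\Psi(N).\qquad∎$$

Table 1 collects the results.

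*Table 1: Turnpikes with respect to the Bayes logits.*

| Architecture | Quantity | Result |
|---|---|---|
| ResNet (1) | $\sup_PR_{N,D}$ | Bounded iff $\alpha>d/3$ and $N=O(D^{2/5})$ |
| Two-layer blocks (13) | $\sup_PR_{N,D}$ | Of order $N^{(d-2\alpha)/(d+2\alpha)}$ for $\alpha<d/2$ and $N\le c'\sqrt D$ |
| Neural ODE | Population value $V_T$ | Bounded iff $\sum_j\epsilon_j<\infty$ |

## 7 Conclusions

We have determined when ResNet training with a soft cross-entropy stage cost has a bounded turnpike constant on test data. Dissipativity always holds, so the answer is decided by reachability and by overfitting. Reaching the Bayes logits at finite cost, for a whole smoothness class, requires $\alpha>d/3$. Beyond the depth $D^{2/5}$, fitting the label noise lowers the training objective, and the test turnpike constant diverges.

The results concern ReLU networks of fixed, zero-padded width whose objective is within a constant of the global minimum. The dependence of the constants on the width and the dimension is not tracked. The exact order of $R_{N,D}$ for $N\gg\sqrt D$, smooth activations, and the networks found by gradient methods remain open.
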